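# A Short Proof of the Che–Li–Pan Convergence Theorem for Equilibrium Problems and Infinitely Many Strict Pseudocontractions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Li, and Pan proved that a viscosity scheme converges strongly to a common solution of a monotone equilibrium problem and countably many fixed-point problems for strict pseudocontractions, provided such a solution exists and the parameters satisfy certain control conditions. We give a short, self-contained proof. It uses two elementary lemmas, one recursive inequality, and one weakly convergent subsequence, with no case distinction. The assumptions on the operators are unchanged, and no condition on differences of consecutive parameters is needed. The accompanying description of the limit as a minimizer is proved when the steering operator is linear and self-adjoint, and is shown to fail in general.

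## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem for a bifunction $F:C\times C\to\mathbb R$ asks for a point of
$$\mathrm{EP}(F)=\{z\in C: F(z,y)\ge 0\ \text{for all } y\in C\}. \tag{1.1}$$
A mapping $S:C\to C$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad x,y\in C. \tag{1.2}$$
The case $k=0$ defines *nonexpansive* mappings. We write $\mathrm{Fix}(S)$ for the set of fixed points. An operator $B:H\to H$ is *$\eta$-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in H$.

Marino and Xu [1] studied the iteration
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)Tx_n, \tag{1.3}$$
with $T$ nonexpansive, $f$ a contraction, and $B$ linear and strongly positive. Tian [2] allowed $B$ to be Lipschitzian and strongly monotone. S. Takahashi and W. Takahashi [3] combined viscosity approximation with an equilibrium step. Yao et al. [4] and Colao and Marino [5] treated countably many nonexpansive mappings by means of the $W$-mappings of Shimoji and Takahashi [6].

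In 2012, Che, Li, and Pan [7, Theorem 3.1] proved strong convergence of scheme (3.1) below, which brings these features together for strict pseudocontractions. They compare consecutive resolvents and consecutive $W$-mappings, and obtain $x_{n+1}-x_n\to0$ from Suzuki's lemma [8]. They then use the limit mapping $W=\lim W_n$, its fixed-point set, uniform convergence to it on bounded sets, Opial's condition, and Xu's lemma [9].

A more economical approach to such theorems combines Maingé's lemma [10] with the theory of strongly nonexpansive or strongly quasinonexpansive sequences; see Aoyama and Kohsaka [11] and Aoyama and Toyoda [12]. Aoyama and Kimura [13] reduced steepest-descent iterations to Halpern iterations, and Chancelier [14] analyzed nested averages of fixed finite depth one layer at a time. Two recent preprints are also close to our subject: [15] treats vanishing resolvent parameters, and [16] treats convergence and weight-dependent rates for countable $W$-mapping systems.

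In this paper we prove the theorem of [7] directly. The single number
$$D_n=\|x_n-z\|^2-\|y_n-z\|^2,$$
where $z$ is the expected limit, controls each intermediate point of the $n$th step. We examine only those indices at which the desired recursion for $\|x_n-z\|^2$ fails. If there were infinitely many, $D_n$ would tend to zero along them, and a weak cluster point would violate the variational inequality defining $z$. One lemma identifies this cluster point for the equilibrium problem and for all the fixed-point problems.

The contribution is the economy of the whole argument; its individual devices have precedents. Lemma 2.1 is Minty's argument, and fixed-point problems are written as equilibrium problems in Blum and Oettli [17]. Lemma 2.2 is a summed form of estimates like those in [14, Lemmas 12–14]. Keeping a negative residual inside the error term of Xu's recursion is a device that we recall from work on self-adaptive split feasibility methods. We have seen only parts of [15, 16], which may contain similar estimates. We therefore claim no priority for these estimates or for the weaker parameter conditions, and the comparison in Remark 3.4 does not cover those two preprints.

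## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The convergence proof takes only the following textbook facts for granted:

- Banach's contraction principle.
- Bounded sequences in $H$ have weakly convergent subsequences.
- Closed convex sets are weakly closed, so convex lower semicontinuous functions are weakly lower semicontinuous.
- The projection $z=P_Kx$ onto a nonempty closed convex set $K$ is characterized by $z\in K$ and $\langle x-z,p-z\rangle\le0$ for all $p\in K$.

We also use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.1}$$

The standard conditions on a bifunction $F$ are, for all $x,y,v\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tv+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** *Let $G:C\times C\to\mathbb R$ satisfy (A1)–(A4). Then*
$$\mathrm{EP}(G)=\{w\in C: G(y,w)\le0\ \text{for all } y\in C\}, \tag{2.2}$$
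*and this set is closed and convex. If $v_n\in C$, $v_n\rightharpoonup w$, and $\liminf_n G(v_n,y)\ge0$ for every $y\in C$, then $w\in\mathrm{EP}(G)$.*

*Proof.* The right side of (2.2) is closed and convex by (A4), and contains $\mathrm{EP}(G)$ by (A2). Let $w$ belong to it, let $y\in C$, and put $y_t=ty+(1-t)w$ for $0<t<1$. Then
$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,w)\le tG(y_t,y),$$
so $G(w,y)\ge0$ by (A3). This proves (2.2). In the last assertion, $w\in C$ and
$$G(y,w)\le\liminf_n G(y,v_n)\le\liminf_n\big(-G(v_n,y)\big)\le0,$$
so (2.2) applies. $\square$

For $i\ge1$, let $S_i:C\to C$ be $k_i$-strictly pseudocontractive, let $\sigma_i\in[k_i,1)$, and put $S_i'=\sigma_iI+(1-\sigma_i)S_i$. As in Browder and Petryshyn [18], $S_i'$ is nonexpansive, since (2.1) and (1.2) give
$$\|S_i'x-S_i'y\|^2\le\|x-y\|^2-(1-\sigma_i)(\sigma_i-k_i)\|(I-S_i)x-(I-S_i)y\|^2.$$
Define
$$G_i(x,y)=\langle x-S_i'x,\,y-x\rangle.$$
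This bifunction is continuous, affine in $y$, and zero on the diagonal. Also,
$$G_i(x,y)+G_i(y,x)=\langle S_i'x-S_i'y,x-y\rangle-\|x-y\|^2\le0.$$
Thus $G_i$ satisfies (A1)–(A4). Testing with $y=S_i'x$ shows that
$$\mathrm{EP}(G_i)=\mathrm{Fix}(S_i')=\mathrm{Fix}(S_i). \tag{2.3}$$

Given weights $\tau_i\in(0,1)$, the mappings $W_n:C\to C$ of [6, 7] are defined by
$$U_{n,n+1}=I,\qquad U_{n,i}=\tau_iS_i'U_{n,i+1}+(1-\tau_i)I\quad(i=n,\dots,1),\qquad W_n=U_{n,1}. \tag{2.4}$$

**Lemma 2.2.** *Put $\theta_i=\tau_1\cdots\tau_{i-1}(1-\tau_i)/\tau_i>0$. For $u\in C$, $z\in\bigcap_i\mathrm{Fix}(S_i)$, and $n\ge1$,*
$$\|u-z\|^2-\|W_nu-z\|^2\ge\sum_{i=1}^n\theta_i\|U_{n,i}u-u\|^2. \tag{2.5}$$

*Proof.* Let $v_i=U_{n,i}u$ and $d_i=\|u-z\|^2-\|v_i-z\|^2$. We have $\|S_i'v_{i+1}-z\|\le\|v_{i+1}-z\|$ and $S_i'v_{i+1}-u=(v_i-u)/\tau_i$. Applying (2.1) to $v_i-z=\tau_i(S_i'v_{i+1}-z)+(1-\tau_i)(u-z)$ therefore gives
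$$d_i\ge\tau_id_{i+1}+\frac{1-\tau_i}{\tau_i}\|v_i-u\|^2.$$
Multiply by $\tau_1\cdots\tau_{i-1}$, sum over $1\le i\le n$, and use $d_{n+1}=0$. $\square$

## 3. Main Results

**Theorem 3.1.** *Let $F$ satisfy (A1)–(A4), let $S_i:C\to C$ be $k_i$-strictly pseudocontractive, and suppose that*
$$\Omega=\mathrm{EP}(F)\cap\bigcap_{i=1}^\infty\mathrm{Fix}(S_i)\ne\emptyset.$$
*Define $W_n$ by (2.4), with $\sigma_i\in[k_i,1)$ and $\tau_i\in(0,1)$. Let $f:H\to H$ be a contraction with constant $\beta\in(0,1)$, and let $B:H\to H$ be $k$-Lipschitzian and $\eta$-strongly monotone, with $k,\eta>0$. Assume that*
$$0<\mu<2\eta/k^2,\qquad \tau:=\tfrac12\mu(2\eta-\mu k^2)<1,\qquad 0<r<\tau/\beta.$$
*Let $x_n,y_n\in H$ and $u_n\in C$ satisfy, for $n\ge1$,*
$$\begin{gathered}
F(u_n,y)+\frac1{\lambda_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all } y\in C,\\
y_n=\delta_nu_n+(1-\delta_n)W_nu_n,\\
x_{n+1}=\alpha_nrf(x_n)+\beta_nx_n+\big((1-\beta_n)I-\mu\alpha_nB\big)y_n,
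\end{gathered}\tag{3.1}$$
*where*

(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$;*

(ii) *$\beta_n\ge0$ for large $n$, and $\limsup_n\beta_n<1$;*

(iii) *$\delta_n\ge0$ for large $n$, and $\limsup_n\delta_n<1$;*

(iv) *$\lambda_n>0$ and $\liminf_n\lambda_n>0$.*

*Then $\{x_n\}$ converges strongly to the unique $z\in\Omega$ satisfying*
$$\langle(rf-\mu B)z,\,p-z\rangle\le0\quad\text{for all } p\in\Omega, \tag{3.2}$$
*or equivalently $z=P_\Omega(I-\mu B+rf)z$.*

*If, in addition, $\mu B-rf$ is the gradient of a function $\varphi$, then $z$ is the unique minimizer of $\varphi$ on $\Omega$. This applies to $\varphi(x)=\frac12\langle\mu Bx,x\rangle-h(x)$ when $B$ is linear and self-adjoint and $h'=rf$.*

*Proof.* There are three steps.

**Step 1. The point $z$.** By Lemma 2.1 and (2.3), $\Omega$ is closed and convex. Put $Q=I-\mu B$ and $c=\tau-r\beta\in(0,1)$. Since $1-2\mu\eta+\mu^2k^2=1-2\tau$, expanding the square gives
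$$\|Qx-Qy\|^2\le(1-2\tau)\|x-y\|^2\le(1-\tau)^2\|x-y\|^2.$$
Hence $Q+rf$ is a contraction with constant $1-c$, and $P_\Omega(Q+rf)$ has exactly one fixed point $z$. By the characterization of $P_\Omega$, this is the unique solution of (3.2) in $\Omega$.

Moreover, $\mu B-rf=I-(Q+rf)$ is $c$-strongly monotone. A function $\varphi$ with this gradient is strictly convex, and (3.2) is its optimality condition on $\Omega$. It remains to prove that $x_n\to z$.

**Step 2. A recursive inequality.** By (i)–(iv), there is $a>0$ such that, for all large $n$, the numbers $1-\beta_n-\alpha_n$, $1-\delta_n$, and $\lambda_n$ are at least $a$, and $\beta_n,\delta_n\ge0$. We consider only such $n$. Write
$$g=(rf-\mu B)z,\qquad v_{n,i}=U_{n,i}u_n.$$

Take $y=z$ in (3.1). Since $F(u_n,z)\le-F(z,u_n)\le0$, we get $\langle z-u_n,u_n-x_n\rangle\ge0$, and so
$$\|x_n-z\|^2\ge\|u_n-z\|^2+\|x_n-u_n\|^2.$$
Convexity of $\|\cdot\|^2$ and Lemma 2.2 now yield
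$$D_n:=\|x_n-z\|^2-\|y_n-z\|^2\ge\|x_n-u_n\|^2+a\sum_{i=1}^n\theta_i\|v_{n,i}-u_n\|^2\ge0. \tag{3.3}$$

The last line of (3.1) can be written as
$$\begin{aligned}x_{n+1}-z-\alpha_ng={}&\beta_n(x_n-z)+\alpha_nr\big(f(x_n)-f(z)\big)\\&+(1-\beta_n-\alpha_n)(y_n-z)+\alpha_n(Qy_n-Qz).\end{aligned}$$
Consequently,
$$\|x_{n+1}-z-\alpha_ng\|\le(\beta_n+\alpha_nr\beta)\|x_n-z\|+(1-\beta_n-\alpha_n\tau)\|y_n-z\|. \tag{3.4}$$
The two coefficients are nonnegative, their sum is $1-c\alpha_n$, and the second is at least $a$. As $D_n\ge0$, it follows that
$$\|x_{n+1}-z\|\le(1-c\alpha_n)\|x_n-z\|+\alpha_n\|g\|\le\max\{\|x_n-z\|,\|g\|/c\}.$$
Thus $\{x_n\}$ is bounded, and so are $\{u_n\}$, $\{y_n\}$, $\{f(x_n)\}$, and $\{By_n\}$.

Now square (3.4). On the left, expand and drop $\alpha_n^2\|g\|^2$. On the right, use $(ps+qt)^2\le ps^2+qt^2$, valid for $p,q\ge0$ with $p+q\le1$. The result is
$$\|x_{n+1}-z\|^2\le(1-c\alpha_n)\|x_n-z\|^2+2\alpha_n\langle g,x_{n+1}-z\rangle-aD_n. \tag{3.5}$$

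**Step 3. Convergence.** Fix $\varepsilon>0$. We claim that
$$2\alpha_n\langle g,x_{n+1}-z\rangle-aD_n\le c\varepsilon\alpha_n\quad\text{for all large } n. \tag{3.6}$$
Suppose that this inequality fails on an infinite set $J$. Shrinking $J$, we may assume that $u_n\rightharpoonup w$ along $J$. Until the claim is proved, all limits are taken along $J$.

Since $D_n\ge0$, $\alpha_n\to0$, and $\{x_n\}$ is bounded, the failure of (3.6) gives
$$2\langle g,x_{n+1}-z\rangle>c\varepsilon\quad(n\in J),\qquad D_n\to0. \tag{3.7}$$
By (3.3), $x_n-u_n\to0$ and $v_{n,i}-u_n\to0$ for each fixed $i$. In particular, $v_{n,i+1}\rightharpoonup w$ and
$$S_i'v_{n,i+1}-v_{n,i+1}=\tau_i^{-1}(v_{n,i}-u_n)-(v_{n,i+1}-u_n)\to0.$$
For every $y\in C$ and every $i$, we therefore have
$$G_i(v_{n,i+1},y)\to0,\qquad F(u_n,y)\ge-a^{-1}\|y-u_n\|\,\|u_n-x_n\|\to0.$$
Lemma 2.1 and (2.3) show that $w\in\Omega$. Furthermore,
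$$x_{n+1}-u_n=\beta_n(x_n-u_n)+(1-\beta_n)(1-\delta_n)(v_{n,1}-u_n)+\alpha_n\big(rf(x_n)-\mu By_n\big)\to0.$$
Hence $x_{n+1}\rightharpoonup w$, and (3.7) gives $2\langle g,w-z\rangle\ge c\varepsilon>0$. This contradicts (3.2) and proves (3.6).

By (3.5) and (3.6), for all large $n$,
$$\|x_{n+1}-z\|^2-\varepsilon\le(1-c\alpha_n)\big(\|x_n-z\|^2-\varepsilon\big).$$
The factors $1-c\alpha_n$ are positive, and their products tend to zero because $\sum_n\alpha_n=\infty$. Iterating gives $\limsup_n\|x_n-z\|^2\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to z$. $\square$

**Remark 3.2.** The hypotheses of [7, Theorem 3.1] imply those above. That theorem also assumes
$$\sup_i\tau_i<1,\quad \liminf_n\beta_n>0,\quad \liminf_n\delta_n>0,\quad \delta_{n+1}-\delta_n\to0,\quad \lambda_{n+1}-\lambda_n\to0.$$
None of these five conditions has been used.

**Remark 3.3.** In [7], inequality (3.2) is described as the optimality condition for minimizing $\frac12\langle\mu Bx,x\rangle-h(x)$, with no further assumption on $B$. Some such assumption is necessary. Take $H=C=\mathbb R$, $F=0$, $S_i=I$, $f=h=0$, $Bx=x+1$, $\mu=k=\eta=1$, and $r=\beta=1/2$. Then $\Omega=\mathbb R$ and $z=-1$, whereas $\frac12x(x+1)$ is minimized at $-1/2$. The extra assumption in the last part of Theorem 3.1 concerns only this interpretation of the limit.

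**Remark 3.4.** Compared with [7], the proof dispenses with all comparisons between the $n$th and $(n+1)$st steps, with Suzuki's lemma and Opial's condition, and with the limit mapping $W$ and its three supporting lemmas.

It also omits the main stages of the general method in [12, 13], which is designed for a wider setting. There one first verifies that the operators form a strongly nonexpansive sequence and satisfy the NST condition. One then constructs Maingé's auxiliary index sequence and transfers both properties to it [12, Lemmas 2.9–2.11 and 3.2]. The limiting argument is run twice, once along those indices and once along the whole sequence [12, Lemma 3.3]. Finally, one passes from Halpern's iteration to the viscosity or steepest-descent iteration ([12, Lemma 4.7], [13]). Here the verification is inequality (3.3), the limiting argument is run once, and there is no auxiliary iteration.

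**Remark 3.5.** As in [7], Theorem 3.1 concerns a given sequence satisfying (3.1), and its proof uses no theory of resolvents. The fact that the first line of (3.1) always determines a unique point $u_n=T_{\lambda_n}x_n$ is classical [17, 19]. We recall a standard argument for completeness.

Fix $x\in H$ and $\lambda>0$, and put $G(u,y)=\lambda F(u,y)+\langle y-u,u-x\rangle$. This bifunction satisfies (A1)–(A4) and $G(u,y)+G(y,u)\le-\|u-y\|^2$, so $\mathrm{EP}(G)$ has at most one point. Let $\Phi(y,u)=G(y,u)+\frac12\|u-y\|^2$, which satisfies (A2) and (A4). The sets $K_y=\{u\in C:\Phi(y,u)\le0\}$ are closed and convex. They are bounded because $G(y,\cdot)$ has a continuous affine minorant.

Suppose that $K_{y_1}\cap\dots\cap K_{y_m}=\emptyset$, and let $P$ be the convex hull of $y_1,\dots,y_m$. Since $P$ is compact, the convex set
$$\{s\in\mathbb R^m:\text{there is } u\in P \text{ with } s_j\ge\Phi(y_j,u)\text{ for all } j\}$$
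is closed, and it misses $0$. Separation gives $t_j\ge0$ with $\sum_jt_j=1$ and $\sum_jt_j\Phi(y_j,u)>0$ on $P$. At $u=\sum_lt_ly_l$, however, this sum is at most $\sum_{j,l}t_jt_l\Phi(y_j,y_l)\le0$, a contradiction. By weak compactness, all the $K_y$ have a common point, and it lies in $\mathrm{EP}(G)$ by (2.2).

The result for a single mapping [7, Theorem 3.4] follows as well.

**Theorem 3.6.** *Let $S:C\to C$ be nonexpansive, with $\Omega=\mathrm{EP}(F)\cap\mathrm{Fix}(S)\ne\emptyset$. Keep the assumptions of Theorem 3.1 on $F,f,B,\mu,r$ and conditions (i)–(iv), and assume also that $\liminf_n\delta_n>0$. Then the sequence $\{x_n\}$ given by (3.1), with $S$ in place of $W_n$, converges strongly to the unique solution of (3.2) in $\Omega$.*

*Proof.* Take $S_1=S$, $S_i=I$ for $i\ge2$, and all $\sigma_i=0$. Choose weights in $(0,1)$ with $\tau_1>1-\liminf_n\delta_n$. Then $W_n=\tau_1S+(1-\tau_1)I$. The numbers $\delta_n'=1-(1-\delta_n)/\tau_1$ satisfy (iii), and
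$$\delta_n'I+(1-\delta_n')W_n=\delta_nI+(1-\delta_n)S.$$
Apply Theorem 3.1 with $\delta_n'$ in place of $\delta_n$. $\square$

## 4. Numerical Example

The following example can be solved exactly. Its parameters satisfy the conditions of Theorem 3.1 but not those of [7].

**Example 4.1.** Let $H=C=\mathbb R^2$, and put
$$F\big((s,t),(s',t')\big)=t(t'-t),\qquad S_i(s,t)=(s,-it).$$
Then $S_i$ is strictly pseudocontractive with $k_i=(i-1)/(i+1)$, and $\Omega=\mathbb R\times\{0\}$. With $\sigma_i=\tau_i=i/(i+1)$, we have $S_i'(s,t)=(s,0)$ and $W_n(s,t)=(s,t/2)$.

Take $B=I$, $\mu=k=\eta=r=1$, $f\equiv(1,1)$, and $\beta=1/4$, so that $z=(1,0)$. Let $\alpha_n=1/(n+1)$, $\beta_n=\delta_n=0$, and $\lambda_n=1$. For $x_n=(s_n,t_n)$, scheme (3.1) gives $u_n=(s_n,t_n/2)$ and
$$(n+1)s_{n+1}=1+ns_n,\qquad (n+1)t_{n+1}=1+\tfrac14nt_n.$$
Starting from $x_1=(0,0)$, we obtain
$$x_n=\Big(1-\frac1n,\ \frac{4(1-4^{1-n})}{3n}\Big)\longrightarrow(1,0).$$
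For instance, $x_2=(0.5,0.5)$, $x_{10}\approx(0.9,0.1333)$, and $x_{100}\approx(0.99,0.0133)$.
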